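# How Much Transitivity Does a Budget Need? Classifying Condorcet Dueling Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits in which every duel consumes resources and an arm earns its probability of beating the Condorcet winner. Deb, Saha and Banerjee introduced this problem and left the design of algorithms for it open. We classify its minimax regret under every stochastic transitivity condition given by symmetric, monotone, Lipschitz bounds on triples of arms.

With $K$ arms, horizon $T$ and budget $B$, the regret is $\Theta(T)$ under weak, moderate or relaxed transitivity. It is $\tilde\Theta(T(K^2/B)^{1/3})$ under relaxed transitivity with the triangle inequality, and $\tilde\Theta(T(K/B)^{1/3})$ under strong transitivity. The Bradley–Terry and Thurstone models are as hard as strong transitivity itself. When consumption depends only on the arm, exactly one condition, that of the Laplace link, attains the rate $\tilde\Theta(T\sqrt{K/B})$ of bandits with numerical rewards. For $B$ proportional to $T$, the possible regret exponents are exactly $\{1/2\}\cup[2/3,1]$. Under strong transitivity, the budget threshold for near-optimal reward is $\sqrt{KT}$, up to logarithms.

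## 1 Introduction

A dueling bandit learner repeatedly picks two of $K$ arms and sees which is preferred. If a Condorcet winner exists, regret $\tilde O(\sqrt{KT})$ is achievable with no further assumption (Dudík et al., 2015; Saha and Gaillard, 2022). Without constraints, therefore, transitivity has no effect on the minimax rate.

A budget changes what must be learned. The winner may be too expensive to play often, so the learner has to decide whether a better arm is worth its price. This depends on ratios of scores, and the scores are defined through duels with the very arm that the learner cannot afford.

Deb, Saha and Banerjee (2024) formulated this problem and gave an algorithm for Borda scores. For Condorcet scores they gave hard instances, observed that strong stochastic transitivity excludes them, and asked for algorithms. We determine which assumptions make the Condorcet problem learnable, and at what rate.

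**Informal Problem Setup:** A duel $(x,y)$ yields a noisy preference, a random resource consumption, and an unobserved reward $P(x,x^*)+P(y,x^*)$, where $x^*$ is the Condorcet winner. Play ends after $T$ rounds or when the use of some resource exceeds $B$.

### 1.1 Our Contributions

1. **Classification:** For every transitivity condition we find the minimax dependence on $T$ and $B$, up to logarithms (Theorem 3.4). The dependence on $K$ is also tight for all the standard conditions. Each rate below is capped at $T$.

| Assumption | Minimax regret |
|---|---|
| Total order or moderate transitivity, with or without the triangle inequality | $\Theta(T)$ |
| Relaxed transitivity | $\Theta(T)$ |
| Relaxed transitivity with the triangle inequality | $\tilde\Theta(T(K^2/B)^{1/3})$ |
| Strong transitivity, with or without the triangle inequality | $\tilde\Theta(T(K/B)^{1/3})$ |
| Bradley–Terry, Thurstone or linear link | $\tilde\Theta(T(K/B)^{1/3})$ |
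| Laplace link, with consumption depending only on the arm | $\tilde\Theta(T(K/B)^{1/2})$ |

2. **A Unique Easy Model:** Every link function other than Laplace is as hard as the whole strongly transitive class, even when the link is known (Theorem 3.5).

3. **Budget Threshold:** Under strong transitivity, the optimal worst-case fraction of reward lost is $\tilde\Theta((KT/B^2)^{1/3})$, capped at one (Theorem 3.6).

4. **No Transitivity:** Assuming only a Condorcet winner, we give the tight rate in terms of its smallest margin (Theorem 3.7).

## 2 Related Works

**Dueling Bandits:** Yue et al. (2012) assumed strong transitivity and the triangle inequality, and Yue and Joachims (2011) relaxed the former. Falahatgar et al. (2018) and Shah et al. (2017) studied how such assumptions affect selection, ranking and estimation. Describing transitivity by bounding functions follows De Baets et al. (2006). The Laplace link goes back to Dawkins (1969). Its special role here resembles the characterization of exponential utility by translation invariance (Pfanzagl, 1959). We borrow random pivoting from quickselect, which Acharya et al. (2016) used with imprecise comparisons, and the verification of a candidate winner from Karnin (2016).

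**Constrained Bandits:** With numerical rewards, the minimax regret of bandits with knapsacks is $\tilde\Theta(T\sqrt{K/B})$ (Badanidiyuru et al., 2013; see also Agrawal and Devanur, 2014). Our Algorithm 3 adapts the elimination of sparse mixtures in the BalancedExploration algorithm of Badanidiyuru et al. Our lower bounds use the costly-information argument familiar from partial monitoring (Bartók et al., 2014).

**Constrained Dueling Bandits:** The closest work is Deb, Saha and Banerjee (2024). Their Borda bound is $\tilde O((\mathrm{OPT}/B+1)K^{1/3}T^{2/3})$. Their Condorcet instances have score gap $\epsilon$ and budget $o(K/\epsilon^2)$, and lose order $\epsilon T$. Our linear lower bounds lose a constant fraction of $T$ even when $B$ is proportional to $T$. Gharat et al. (2026) minimize the cost of identifying the winner, and Deb, Ghavamzadeh and Banerjee (2026) impose a baseline constraint. We know of no earlier regret upper bound for Condorcet scores with knapsacks.

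## 3 Preliminaries

### 3.1 Existing Concepts from Dueling Bandits

Let $P(x,y)=1-P(y,x)$ be the probability that $x$ beats $y$, and let $m_{xy}=2P(x,y)-1$ be the *margin*. Every matrix in this paper has a Condorcet winner $x^*$, meaning that $m_{x^*x}>0$ for all $x\ne x^*$. The score of $x$ is $c(x)=P(x,x^*)$.

**Definition 3.1 (Transitivity Condition).** A *condition* is a pair $L\le U$ of maps $[0,1]^2\to[0,1]$ that are symmetric, nondecreasing, $\ell$-Lipschitz in each argument for some $\ell\ge1$, and satisfy
$$L(0,b)\le b\le U(0,b)\quad\text{for all }b. \tag{1}$$
A triple $(a,b,e)$ is *allowed* if $L(a,b)\le e\le U(a,b)$. The class $\mathcal P_{L,U}$ consists of the matrices admitting a linear order $\succ$ such that $m_{ij}\ge0$ for $i\succ j$, and $(m_{ij},m_{jk},m_{ik})$ is allowed for $i\succ j\succ k$.

By (1), the triples $(a,0,a)$ and $(0,a,a)$ are always allowed. The usual notions take $U=1$ and:

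- $L=0$ for total order;
- $L=\min(a,b)$ for moderate transitivity;
- $L=\max(a,b)/\gamma$, with $\gamma>1$, for relaxed transitivity;
- $L=\max(a,b)$ for strong stochastic transitivity (SST).

Adding the triangle inequality sets $U=\min(1,a+b)$. The *multiplicative* condition is $L=U=a+b-ab$.

**Definition 3.2 (Types).** A condition is *two-sided* if $L(0,b)<b<U(0,b)$ for some $b$. It is *strong* if $L(0,b)=b$ for all $b$, in which case it implies SST. Otherwise it is *one-sided*. Its *critical radius* is
$$\varepsilon_L=\max\{\varepsilon\in[0,1]:\ \varepsilon L(0,\varepsilon)^2\le K/B\}.$$

**Definition 3.3 (Link).** A *link* is a nondecreasing Lipschitz map $F:\mathbb R\to[0,1]$ with $F(z)+F(-z)=1$ and $F(z)>1/2$ for $z>0$. The class $\mathcal P_F$ consists of the matrices $P(x,y)=F(\theta_x-\theta_y)$. The link is *Laplace* if, for some $\beta>0$, $F(-z)=e^{-\beta z}/2$ for all $z\ge0$.

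Every link model satisfies SST, and Laplace models are multiplicative.

### 3.2 Our Problem Setup

**Protocol.** In each round the learner skips or duels a pair $(x,y)$, possibly with $x=y$. It observes a $\mathrm{Ber}(P(x,y))$ outcome and two consumption vectors in $[0,1]^d$, with unknown conditional means $u(x)$ and $v(y)$. It earns $c(x)+c(y)$. Play stops after $T$ rounds, or when the total use of a resource exceeds $B\in[1,T]$. An overrunning round earns nothing. Put $\rho=B/T$.

**Benchmark.** A *plan* is a pair $\pi=(\pi^1,\pi^2)\in\mathbb R_+^{2K}$ with $\|\pi^1\|_1=\|\pi^2\|_1\le1$. Playing it means dueling with probability $\|\pi^1\|_1$, with the two arms drawn in proportion to $\pi^1$ and $\pi^2$. Define
$$\langle\pi,c\rangle=\sum_x(\pi^1_x+\pi^2_x)c(x),\qquad G(\pi)=\Big\|\sum_x\big(\pi^1_xu(x)+\pi^2_xv(x)\big)\Big\|_\infty,$$
$$\Pi=\{\pi:G(\pi)\le\rho\},\qquad V=\max_{\pi\in\Pi}\langle\pi,c\rangle,\qquad \mathrm{OPT}=TV.$$
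This is the benchmark of Deb, Saha and Banerjee, except that it may skip rounds just as the learner may, so it is always feasible. Playing $(x^*,x^*)$ shows that $\rho/2\le V\le1$.

**Regret.** The regret $\mathrm{REG}$ is $\mathrm{OPT}$ minus the expected total reward. We write $\mathfrak R(\mathcal P)$ for the minimax regret over $P\in\mathcal P$ and consumptions with $u=v$. We write $\mathfrak R^+(\mathcal P)$ when $u$ and $v$ may differ.

**Additional Notation.** Let $\Lambda=C_0\log(2dKT)$ for a large absolute constant $C_0$, and let $a\wedge b=\min(a,b)$. Constants in $O$, $\lesssim$ and $\gtrsim$ depend only on $d$ and on the condition or link. The notation $\tilde\Theta$ also hides a factor of at most $\Lambda^2$.

Upper bounds hold for all $B\in[1,T]$. Lower bounds, and hence the theorems below, assume $K\ge6$ and $1/\rho_0\le B\le\rho_0T$, where $\rho_0>0$ depends only on the condition or link.

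### 3.3 The Classification

**Theorem 3.4.** *Let $(L,U)$ be any condition, and write $\mathfrak R=\mathfrak R(\mathcal P_{L,U})$.*

*(a) If it is two-sided, then $\mathfrak R=\Theta(T)$.*

*(b) If it is one-sided, then $\mathfrak R=\tilde\Theta\big(T\min\{1,\ (K^2/B)^{1/3}+\varepsilon_L\}\big)$.*

*(c) If it is strong but not multiplicative, then $TB^{-1/3}\lesssim\mathfrak R\lesssim T(\Lambda^2K/B)^{1/3}$.*

*(d) If it is multiplicative, then $\mathfrak R=\tilde\Theta\big(T(1\wedge K/B)^{1/2}\big)$.*

*For $\mathfrak R^+$, parts (a)–(c) are unchanged, and the exponent in (d) becomes $1/3$.*

The condition $L=\max(a,b)^q$, $U=\min(1,a+b)$ with $q>1$ is one-sided and has $\varepsilon_L=(1\wedge K/B)^{1/(2q+1)}$. Hence, for fixed $K$ and $\rho\le\rho_0$, the possible values of $\limsup_T\log\mathfrak R/\log T$ are exactly $\{1/2\}\cup[2/3,1]$.

**Theorem 3.5.** *If $F$ is Laplace, then $\mathfrak R(\mathcal P_F)=\tilde\Theta(T(1\wedge K/B)^{1/2})$. For every other link, $\mathfrak R(\mathcal P_F)=\tilde\Theta(T(1\wedge K/B)^{1/3})$.*

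So the upper bound in (c) is also tight in $K$ whenever the class contains a non-Laplace link model. This covers SST with or without the triangle inequality, since both contain Bradley–Terry.

**Theorem 3.6.** *Under SST, an algorithm that does not know $\mathrm{OPT}$ achieves*
$$\mathrm{REG}\lesssim\big(\Lambda^2KT\,\mathrm{OPT}^2/B\big)^{1/3}.$$
*For each $W\in[B,T/4]$, every algorithm has $\mathrm{REG}\gtrsim W\wedge(KTW^2/B)^{1/3}$ on some SST instance with $\mathrm{OPT}\in[W,2W]$. In particular, the minimax value of $\mathrm{REG}/\mathrm{OPT}$ is $\tilde\Theta\big((1\wedge KT/B^2)^{1/3}\big)$.*

**Theorem 3.7.** *For $\Delta\in(0,1/4]$, let $\mathcal P^\Delta$ contain all matrices with $m_{x^*x}\ge\Delta$ for $x\ne x^*$. Both $\mathfrak R(\mathcal P^\Delta)$ and $\mathfrak R^+(\mathcal P^\Delta)$ are*
$$\tilde\Theta\Big(T\min\Big\{1,\ \Big(\frac KB\Big)^{1/3}+\frac K{B\Delta^2}\Big\}\Big).$$
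*The algorithm need not know $\Delta$.*

## 4 Lower Bounds

Most of our lower bounds come from one principle. Suppose that duels within a set $X$ cannot detect a change in the ratio of two scores in $X$. We can then set prices so that this ratio decides the optimal plan, while every informative duel is expensive. Full proofs are in Appendix A.

**Lemma 4.1 (Pricing).** *Let $P_0,\dots,P_N$ have scores $c_0,\dots,c_N$. Let $x_0\in X\subseteq[K]$, $\varepsilon\in(0,1]$ and $p\ge\rho/2$. Suppose that:*

1. *the matrices agree on $X\times X$, and $\sum_{k\ge1}\mathrm{kl}(P_0(x,y),P_k(x,y))\le\kappa$ for every pair $(x,y)$;*
2. *$c_0(x)\ge p$ for all $x\in X$;*
3. *for each $k\ge1$, some $x_k\in X\setminus\{x_0\}$ satisfies*
$$\frac{c_k(x_k)}{c_0(x_k)}\ge\max\Big\{\frac12,\ (1+\varepsilon)\frac{c_k(x_0)}{c_0(x_0)}\Big\}.$$

*Then there is a known deterministic consumption $u=v$ of one resource such that every algorithm has, on some $P_k$,*
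$$\mathrm{REG}\ge\frac{pT}{48}\min\Big\{\varepsilon,\frac N{\kappa B}\Big\}.$$

### 4.1 Lower Bounds without Strong Transitivity

**Lemma 4.2.** *If the condition is not strong, then (i) $\mathfrak R\gtrsim T(1\wedge K^2/B)^{1/3}$ and (ii) $\mathfrak R\gtrsim T\varepsilon_L$. If it is two-sided, then (iii) $\mathfrak R\gtrsim T$.*

*Proof sketch.* Take many nearly tied expensive arms and many cheap arms. In (i), one of order $K^2$ entries between the two groups is perturbed. In (ii), one cheap arm is beaten clearly by the winner, or barely, depending on who the winner is. In (iii), two arbitrarily close candidates for winner assign substantially different scores.

### 4.2 Lower Bounds with Strong Transitivity or a Margin

**Lemma 4.3.**

*(i) A strong condition that is not multiplicative has $\mathfrak R\gtrsim TB^{-1/3}$.*

*(ii) A non-Laplace link has $\mathfrak R\gtrsim T(1\wedge K/B)^{1/3}$.*

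*(iii) A Laplace link has $\mathfrak R\gtrsim T(1\wedge K/B)^{1/2}$.*

*(iv) The multiplicative condition has $\mathfrak R^+\gtrsim T(1\wedge K/B)^{1/3}$.*

*Proof sketch of (ii).* Place two cheap arms at utility distances $t$ and $t+h$ below the winner. Their duels carry no information about $t$, but their score ratio is $F(-t-h)/F(-t)$. This ratio is independent of $t$ for every $h$ only if $F$ is Laplace.

**Lemma 4.4.** *The lower bounds in Theorems 3.6 and 3.7 hold.*

## 5 Algorithms and Regret Bounds

A sequence of rounds has *share* at most $f$ if it has at most $fT$ rounds and, for each resource, its conditional mean consumptions sum to at most $fB$. Any $n$ duels have share at most $2n/B$.

Guarantees for subroutines hold on a *clean event* of probability at least $1-1/T$. Appendix B defines this event and gives full proofs. Put $\zeta=\sqrt{8\Lambda/B}$. To *commit* to $\pi$ after exploration of share at most $f$ is to play $\pi$ for $\lfloor(1-f-\zeta)_+T\rfloor$ rounds.

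**Lemma 5.1 (Survey).** *For $\varepsilon\in(0,1/2]$, there is a procedure $\mathtt{Survey}(\varepsilon)$ of share $O(K\Lambda^2/(B\varepsilon^2))$ that returns a polytope $\hat\Pi$ with $(1-\varepsilon)\Pi\subseteq\hat\Pi\subseteq\Pi$.*

### 5.1 Strong Conditions

Put $z_\pi=(\pi^1+\pi^2)/2$ and
$$\Phi(\pi,y)=\Big(\sum_xz_\pi(x)P(x,y)\Big)^{1/2},$$
so that $\langle\pi,c\rangle=2\Phi(\pi,x^*)^2$.

**Algorithm 1: $\mathtt{Pivot}(\hat\Pi,\varepsilon)$.** Set $S=[K]$ and $n=\lceil4\Lambda/\varepsilon^2\rceil$. Repeat the following stage.

1. Draw $y$ uniformly from $S$. Duel every arm against $y$ a total of $n$ times.
2. Let $\pi\in\hat\Pi$ maximize the plug-in estimate of $\Phi(\pi,y)$.
3. For each $j\in S$, run $n$ trials of "draw $x$ from $z_\pi$ and record whether $x$ beats $j$". Record $0$ if no arm is drawn. Let $\phi_j$ be the square root of the average.
4. If $\min_{j\in S}\phi_j\ge\phi_y-4\varepsilon$, return $(\pi,\phi_y)$. Otherwise set $S\leftarrow\{j\in S:\phi_j<\phi_y-2\varepsilon\}$.

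**Remark (Avoiding the Winner).** The procedure never has to identify $x^*$. A wrong reference arm is harmless unless it misprices the particular plan chosen. When it does, Step 3 reveals arms ranked above it, and the candidate set halves in expectation.

Let $A=CK\Lambda^2/B$ for a large constant $C$. The full algorithm runs $\hat\Pi\leftarrow\mathtt{Survey}(\varepsilon)$ and $(\pi,\phi)\leftarrow\mathtt{Pivot}(\hat\Pi,\varepsilon)$ for $\varepsilon=1/2,1/4,\dots$, until $\varepsilon^3\le A\phi$. It then commits to $\pi$ with $f=A/\varepsilon^2$.

**Theorem 5.2.** *Under SST, for arbitrary $u$ and $v$, this algorithm has $\mathrm{REG}\lesssim(\Lambda^2KT\,\mathrm{OPT}^2/B)^{1/3}$.*

### 5.2 One-Sided Conditions

**Algorithm 2: $\mathtt{Resolve}$.** Set $\varepsilon=\max\{(K^2/B)^{1/3},\varepsilon_L\}$ and $\eta=L(0,\varepsilon)$. If $\varepsilon>1/2$, skip all rounds.

1. Estimate all margins to within $\varepsilon$. Let $S=\{i:\hat m_{ix}\ge-\varepsilon\text{ for all }x\}$.
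2. While some $i,j\in S$ and $x\in[K]$ have $\hat m_{jx}-\hat m_{ix}>2(\ell+1)\varepsilon$:
   - Form a separate estimate of $m_{ij}$ to within $\eta/3$. If its absolute value exceeds $\eta/3$, delete the loser from $S$.
   - Otherwise put $s=(\hat m_{ix}+\hat m_{jx})/2$. Delete $i$ if $L(0,s)=s$, and delete $j$ if not.
3. Take any $j\in S$ and set $\hat c(x)=(1-\hat m_{jx})/2$. Run $\mathtt{Survey}(\varepsilon)$ and commit to a maximizer of $\langle\pi,\hat c\rangle$ over $\hat\Pi$.

**Theorem 5.3.** *Under a one-sided condition, for arbitrary $u$ and $v$, $\mathtt{Resolve}$ has $\mathrm{REG}\lesssim\Lambda^2T\big((K^2/B)^{1/3}+\varepsilon_L\big)$.*

### 5.3 No Transitivity

The procedure $\mathtt{Scan}(\eta)$ passes through the arms while holding an incumbent. It estimates each challenger's margin over the incumbent to within $\eta$, and switches if the estimate exceeds $\eta$. Combining it with a verification step gives the next bound.

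**Theorem 5.4.** *For arbitrary $u$ and $v$, one algorithm has $\mathrm{REG}\lesssim\Lambda^2T\big((K/B)^{1/3}+K/(B\Delta^2)\big)$ on $\mathcal P^\Delta$ for every $\Delta$.*

### 5.4 The Multiplicative Condition

Assume $u=v$ and put $w=2c$. For $j\succ k$, the multiplicative condition gives $w_k=2w_jP(k,j)$. Hence, whenever $w_y>0$,
$$P(x,y)=\psi(w_x/w_y),\qquad\psi(r)=\begin{cases}r/2,&r\le1,\\1-1/(2r),&r\ge1.\end{cases} \tag{2}$$
So a duel between two arms reveals their score ratio. Also, two self-duels $(x,x),(y,y)$ can be exchanged for two duels $(x,y)$ without changing reward or mean consumption. Together these facts let us learn while playing nearly optimal plans.

Identify $z\in\mathbb R_+^K$, $\|z\|_1\le1$, with the plan $(z,z)$, whose value is $w\cdot z$. Put $D=d+1$. Let $C_1,C_2,C_3$ be large constants, chosen in that order. Let $\varepsilon_*$ be the smallest integer power of two that is at least $C_2\Lambda\sqrt{K/B}$.

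**Algorithm 3: $\mathtt{Exchange}$.**

1. Run $\mathtt{Survey}(1/2)$. Let $\mathcal Z$ be the set of plans $z$ with at most $D$ nonzero entries and $z/2\in\hat\Pi$.
2. Let $y_0=\mathtt{Scan}(1/4)$. Duel each $x$ against $y_0$ a total of $\lceil64\Lambda/\varepsilon_*\rceil$ times, and set
$$\bar w_x=1\wedge2\Big(\hat P(x,y_0)^{1/2}+\sqrt{\varepsilon_*}/4\Big)^2.$$
3. For $\varepsilon=1,1/2,\dots,2\varepsilon_*$, with $n=n_\varepsilon=\lceil C_1\Lambda/(\rho\varepsilon^2)\rceil$ and $\tau=\varepsilon/40$:
   - Let $\bar z_x=\max_{z\in\mathcal Z}z_x$, attained at $z^x$. Let the *anchor* $y$ maximize $\bar z_y\bar w_y$.
   - A *block* of $z$ consists of $\lceil nz_j\rceil$ self-duels of each arm $j$. For each $x$, play one block of $z^x$ and one of $z^y$. In doing so, exchange $\lceil n(\bar z_x\wedge\bar z_y)\rceil$ self-duels of $x$ in the first, and as many of $y$ in the second, for duels $(x,y)$.
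   - For each $x$ with $\bar z_x>0$, let $\hat r_x\in[0,8\bar w_x/\bar w_y]$ minimize $|\psi(r)-\hat P(x,y)|$, and set $\hat w_x=\bar w_y\hat r_x$. Estimate $u(x)$ from $\lceil n\bar z_x\rceil$ of these rounds. Let $\hat G$ be the resulting estimate of $G$.
   - Keep the $z\in\mathcal Z$ with $\hat G(z)\le(1+\tau)\rho$. Among these, keep those for which $\hat w\cdot z$ is within $18\tau$ of its maximum.
4. Play any $z\in\mathcal Z$ for $\lfloor(1-C_3\varepsilon_*)T\rfloor-\sum_\varepsilon2Kn_\varepsilon$ rounds.

**Theorem 5.5.** *Under the multiplicative condition with $u=v$, $\mathtt{Exchange}$ has $\mathrm{REG}\lesssim\Lambda T\sqrt{K/B}$.*

*Proof of Theorems 3.4–3.7.* The lower bounds are Lemmas 4.2–4.4, together with $\mathfrak R\le\mathfrak R^+$. The upper bounds are Theorems 5.2–5.5, together with $\mathrm{REG}\le\mathrm{OPT}$ and $B/2\le\mathrm{OPT}\le T$. ∎

## 6 Conclusion

Under a budget, the difficulty of the Condorcet problem is governed by what transitivity says about a near tie between two candidates for winner. Slack in both directions makes learning impossible, and slack in one direction gives exponents from $2/3$ to $1$. Strong transitivity gives $2/3$, except for the multiplicative condition, where a duel reveals a score ratio.

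We do not determine the dependence on $K$ in Theorem 3.4(c) for conditions that contain no non-Laplace link model. We have also not optimized the logarithmic factors or the dependence on $d$.

## Appendix A: Proof of Lower Bounds

We repeatedly use the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ on the Bernoulli divergence. When consumption is known and deterministic, we may assume that the learner never overruns, since it could skip instead.

**Lemma A.1 (Testing).** *Let instances $0,\dots,N$ share a known deterministic consumption. Suppose their matrices agree outside a set $\mathcal I$ of ordered pairs, and $\sum_{k\ge1}\mathrm{kl}(P_0(x,y),P_k(x,y))\le\kappa$ for every pair. Let $n$ count the duels in $\mathcal I$, and let $\mathrm{reg}_k$ be the realized regret of a trajectory in instance $k$. Suppose there are $a,g>0$ and an event $E$ such that:*

- *all $\mathrm{reg}_k\ge0$, and $\mathrm{reg}_0\ge an$;*
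- *$\mathrm{reg}_0\ge g$ off $E$;*
- *$\mathrm{reg}_k\ge g$ on $E$, for every $k\ge1$.*

*Then some instance has $\mathrm{REG}\ge\min\{g/4,\ aN/(2\kappa)\}$.*

*Proof.* If $\mathbb E_0n\ge N/(2\kappa)$, use instance $0$. Otherwise the chain rule gives $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\kappa\mathbb E_0n<N/2$, so some $k$ has divergence below $1/2$. Pinsker's inequality gives $\mathbb P_0(E^c)+\mathbb P_k(E)\ge1/2$. ∎

### Proof of Lemma 4.1

Set $\lambda_0=2p/\rho\ge1$ and
$$u(x_0)=\frac{c_0(x_0)}{\lambda_0},\qquad u(x)=\sqrt{1+\varepsilon}\,\frac{c_0(x)}{\lambda_0}\ \ (x\in X\setminus\{x_0\}),\qquad u(x)=1\ \ (x\notin X).$$
All prices lie in $[\rho/2,1]$, so the budget constraint implies the time constraint. Hence $\mathrm{OPT}_k=B\lambda_k$, where $\lambda_k=\max_xc_k(x)/u(x)$. For $k=0$ this agrees with the definition of $\lambda_0$. If $S_x$ is the budget spent on arm $x$, then
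$$\mathrm{reg}_k=\sum_xS_x\Big(\lambda_k-\frac{c_k(x)}{u(x)}\Big)+\lambda_k\Big(B-\sum_xS_x\Big),$$
and every term is nonnegative.

Let $\mathcal I$ be the complement of $X\times X$. Each duel in $\mathcal I$ adds at least $\lambda_0-1/2\ge pT/B$ to $\mathrm{reg}_0$.

Let $E=\{S_{x_0}\ge B/2\}$, and note that $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4$. Off $E$, we have $\mathrm{reg}_0\ge B\lambda_0\varepsilon/8$. Hypothesis 3 gives $\lambda_k\ge\lambda_0/3$ and $\lambda_k\ge\sqrt{1+\varepsilon}\,c_k(x_0)/u(x_0)$. So on $E$, we have $\mathrm{reg}_k\ge B\lambda_0\varepsilon/24=pT\varepsilon/12$. Apply Lemma A.1. ∎

### Proof of Lemma 4.2

By continuity there is $b\in(0,1)$ with $L(0,b)<b$. In the two-sided case choose it with $U(0,b)>b$ as well. Take $\varepsilon,\delta>0$ with $L(\delta,b)<b-\varepsilon$. In the two-sided case also require $U(0,b-\varepsilon)\ge b$. All sufficiently small $\varepsilon$ and $\delta$ qualify.

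Split the arms into sets $H$ and $X$, each of size at least $\lfloor K/2\rfloor$. For $i,j\in H$ and $x\in X$, define a matrix $Q(i;j,x)$ as follows:

- arm $i$ has margin $\delta$ over the rest of $H$;
- all other margins within $H$, and all margins within $X$, are zero;
- every margin from $H$ to $X$ is $b$, except that $m_{jx}=b-\varepsilon$.

Order $H$ before $X$, with $i$ first and $x$ last. If $j\ne i$, put $j$ last in $H$. Apart from those allowed by (1), the triples that occur are among
$$(\delta,b,b),\qquad(b,0,b-\varepsilon),\qquad(\delta,b,b-\varepsilon),$$
and, only when $i\ne j$, $(0,b-\varepsilon,b)$ and $(\delta,b-\varepsilon,b)$. So $Q(j;j,x)$ always belongs to the class, and $Q(i;j,x)$ does in the two-sided case. For (i) and (iii) we use Lemma 4.1 with $p=(1-b)/2$.

**(i)** Fix $x_0\in X$. Let $P_0$ be a matrix of the above form with no exceptional entry. The alternatives are $Q(j;j,x)$ for $j\in H$ and $x\in X\setminus\{x_0\}$, so $N\gtrsim K^2$. Each raises the score of $x$ by a factor of at least $1+\varepsilon$ and leaves that of $x_0$ unchanged.

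We have $\kappa=O(\varepsilon^2+N\delta^2)$. Taking $\delta$ small gives $\mathfrak R\gtrsim T\min\{\varepsilon,K^2/(B\varepsilon^2)\}$. Choose $\varepsilon$ to be a small constant times $(1\wedge K^2/B)^{1/3}$.

**(iii)** Fix a constant $\varepsilon$. Let $P_0=Q(j;j,x)$ and $P_1=Q(i;j,x)$ with $i\ne j$. Take $x_0=x$, and let $x_1$ be any other arm of $X$. The score of $x_0$ falls by a factor of at least $1+\varepsilon$, and that of $x_1$ is unchanged. Here $\kappa=O(\delta^2)$. Letting $\delta\to0$ gives $\mathfrak R\ge p\varepsilon T/48$.

**(ii)** Now put $b=\varepsilon_L/2$, so that $bL(0,b)^2\le K/B$. If $L(0,b)\ge b/4$, then $b^3\le16K/B$ and (i) suffices. Otherwise choose $\eta\in(L(0,b),b/4]$ with $b\eta^2\le2K/B$, and then $\delta\in(0,\eta]$ with $L(\delta,b)\le\eta$.

In $P_0$, order the arms by index. Set $m_{12}=b$ and $m_{1i}=\eta$ for $i\ge3$, and let all other pairs be tied. For $k\ge4$, obtain $P_k$ by moving $k$ to the top, with $m_{k1}=\delta$ and $m_{ki}=\eta$ for all $i\notin\{1,k\}$. The triples not covered by (1) are $(b,0,\eta)$, $(\delta,b,\eta)$ and $(\delta,\eta,\eta)$. They are allowed by monotonicity, because $L(\delta,b)\le\eta\le U(0,\eta)$.

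Take $X=\{2,3\}$, $x_0=3$, $x_k=2$ and $p=1/4$. The score of arm 3 is unchanged, and that of arm 2 is multiplied by $(1-\eta)/(1-b)\ge1+b/2$. Each pair is altered by at most two alternatives, so $\kappa=O(\eta^2)$. Lemma 4.1 gives $\mathfrak R\gtrsim T\min\{b,K/(B\eta^2)\}\gtrsim Tb$. ∎

### Proof of Lemma 4.3

**(i)** By continuity there are $a,h\in(0,1)$ at which $L$ or $U$ differs from $a+h-ah$. Set $\xi=0$ if $L$ does, and $\xi=1$ otherwise. For $t\in[0,1]$ put
$$e(t)=L(ta,h)+t\xi\,(U-L)(ta,h),\qquad R(t)=\frac{1-e(t)}{1-ta}.$$
Then $e$ is Lipschitz, $e(t)\ge ta$, and $(ta,h,e(t))$ is allowed. Also $R(0)=1-h>0$ and $R(1)\ne R(0)$. So there is an interval $[t_0,t_1]\subset(0,1]$ on which $R>0$, with $R(t_0)\ne R(t_1)$.

For $t$ in this interval, let $P^t$ have $m_{12}=ta$, and $m_{2x}=h$ and $m_{1x}=e(t)$ for $x\ge3$, with arms $3,\dots,K$ tied. This matrix belongs to the class. Its entries are bounded away from $0$ and $1$, and $c(3)/c(2)=R(t)$.

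Cut the interval into $n$ equal pieces. Since the increments of $\log R$ telescope, some piece has endpoints $t,t'$, in one order or the other, with $R(t')\ge(1+\gamma_0/n)R(t)$. Here $\gamma_0>0$ is a constant.

For $n$ above a constant, Lemma 4.1 applies to $P^t$ and $P^{t'}$ with $X=\{2,3\}$, $x_0=2$ and $\kappa=O(n^{-2})$. It gives $\mathfrak R\gtrsim T\min\{1/n,n^2/B\}$. Take $n$ of order $B^{1/3}$.

**(ii)** Let $f(z)=2F(-z)$ for $z\ge0$. Suppose $f(t+h)=f(t)f(h)$ whenever $f(t+h)>0$. Then $f$ is exponential on the interval $\{f>0\}$. By continuity this interval is $[0,\infty)$, so $F$ is Laplace.

Hence there are $t_1,h>0$ with $0<f(t_1+h)\ne f(t_1)f(h)$. The function $R(t)=f(t+h)/f(t)$ is positive on $[0,t_1]$, and $R(0)\ne R(t_1)$. With $s=t_1/n$, some $t\in[0,t_1-s]$ therefore has $|\log R(t+s)-\log R(t)|\ge2\gamma_0/n$ for a constant $\gamma_0>0$.

Give $P_0$ the utilities $(\delta,0,\dots,0,-t,-t-h)$. Choose $\delta\in(0,s)$ small enough that $|\log R(t+s)-\log R(t+\delta)|\ge\gamma_0/n$. For $2\le k\le K-2$, obtain $P_k$ by raising $\theta_k$ to $s$. This changes $c(K)/c(K-1)$ from $R(t+\delta)$ to $R(t+s)$.

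Take $X=\{K-1,K\}$, and let $x_0$ be the arm whose relative score falls. All entries lie in $[F(-t_1-h),F(t_1+h)]\subset(0,1)$. Each pair is altered by at most two alternatives, each time by $O(s)$, so $\kappa=O(n^{-2})$. For $n$ above a constant, Lemma 4.1 gives $\mathfrak R\gtrsim T\min\{1/n,Kn^2/B\}$. Take $n$ of order $\max\{1,(B/K)^{1/3}\}$.

**(iii)** Fix a Laplace matrix with all scores at least $(1-\delta)/2$. In instance $0$, each pull of an arm consumes an independent $\mathrm{Ber}(\rho)$ amount. In instance $k$, the mean for arm $k$ is $(1-\varepsilon)\rho$, where $\varepsilon=(1\wedge K/B)^{1/2}/24$.

Let $N_k$ count the pulls of arm $k$, and let $N=\sum_kN_k\le2T$. Some $k$ has $\mathbb E_0N_k\le2T/K$. For this $k$ and $\rho\le1/2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le(2T/K)\cdot4\rho\varepsilon^2\le1/72.$$
Pinsker's inequality gives $\mathbb E_kN_k\le T/3+T/6=T/2$.

Total consumption is at most $B+2$, so $\rho\,\mathbb E_kN-\varepsilon\rho\,\mathbb E_kN_k\le B+2$. The expected reward is therefore at most $\mathbb E_kN/2\le T/2+T/B+\varepsilon T/4$. Self-duels of arm $k$ give $\mathrm{OPT}_k\ge(1-\delta)(1+\varepsilon)T/2$. Letting $\delta\to0$ yields $\mathfrak R\ge\varepsilon T/4-T/B$. This is at least $\varepsilon T/8$ once $B$ exceeds a constant.

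**(iv)** Let $\varepsilon\le1/2$. Define $P_0$ by (2) with $w=(1,1-\varepsilon,\dots,1-\varepsilon,0)$. For $2\le k<K$, obtain $P_k$ by multiplying $w_k$ by $(1-\varepsilon)^{-2}$ and rescaling so that $\max w=1$. Only pairs containing $k$ change, so $\kappa=O(\varepsilon^2)$.

Set $u\equiv\rho$, $v(K)=0$, and $v(y)=1$ for $y\ne K$. Let $\mathcal I=\{(x,y):y\ne K\}$. Playing $(x^*,K)$ shows that $\mathrm{OPT}\ge T/2$.

A trajectory with $n$ duels in $\mathcal I$ must skip $s\ge n/\rho\ge2n$ rounds. Summing over the duels played, in every instance
$$\mathrm{reg}\ge\frac{s-n}2+\frac12\sum_t(1-w_{x_t})\ge\frac s4+\frac12\sum_t(1-w_{x_t}).$$
Let $E$ be the event that arm 1 occupies the first slot at least $T/2$ times. Lemma A.1 applies with $a=1/(4\rho)$ and $g=\varepsilon T/8$. Take $\varepsilon=(1\wedge K/B)^{1/3}/2$. ∎

### Proof of Lemma 4.4

**Theorem 3.6.** Put $p=W/(2T)\in[\rho/2,1/8]$. Let the arms of $X=\{2,\dots,K\}$ be tied, with $P_0(x,1)=p$ for $x\in X$. Take $x_0=2$. For $k\ge3$, let $P_k$ raise $P(k,1)$ to $(1+\varepsilon)p$. Placing $k$ second shows that $P_k$ satisfies SST.

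Here $\kappa\le2p\varepsilon^2$, and the prices of Lemma 4.1 give $\mathrm{OPT}\in\{W,\sqrt{1+\varepsilon}\,W\}$. Apply that lemma with $\varepsilon=(1\wedge K/(Bp))^{1/3}$. The bound on $\mathrm{REG}/\mathrm{OPT}$ is the case $W=B$.

**Theorem 3.7.** For $p=1/8$, the matrices just used lie in $\mathcal P^\Delta$. This gives the term $(K/B)^{1/3}$.

For the other term, take $P_0=Q(j;j,x)$ with $b=1/2$, $\varepsilon=1/4$ and $\delta=\Delta$. For $k\in H\setminus\{j\}$, obtain $P_k$ by giving $k$ margin $\Delta$ over the rest of $H$. All these matrices lie in $\mathcal P^\Delta$. Lemma 4.1 applies with $x_0=x$, $p=1/4$, $N\gtrsim K$ and $\kappa=O(\Delta^2)$. It gives $\mathfrak R\gtrsim T(1\wedge K/(B\Delta^2))$. ∎

## Appendix B: Proof of Regret Bounds

### B.1 Common Tools

We analyze a run that is cut off at round $T$ but is not halted by the budget. If an instruction is undefined, the algorithm skips all remaining rounds.

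Every estimate $\hat p$ averages a predetermined number $n$ of $[0,1]$-valued observations with a common conditional mean $p$. By Bernstein's inequality for martingales, except with probability $2e^{-\Lambda}$,
$$|\hat p-p|\le\sqrt{2p\Lambda/n}+\Lambda/n. \tag{3}$$
This implies
$$|\hat p-p|\le3\sqrt{\Lambda/n},\qquad|\sqrt{\hat p}-\sqrt p|\le2\sqrt{\Lambda/n}. \tag{4}$$
For the second bound, put $s=\sqrt{\Lambda/n}$. Then (3) gives $\hat p\le(\sqrt p+s)^2$. If $\sqrt p>2s$, it also gives $\sqrt p-\sqrt{\hat p}\le|p-\hat p|/\sqrt p\le2s$. By (4), estimating a margin to within $\eta$ takes $O(\Lambda/\eta^2)$ duels.

The *clean event* is that (3) holds for all estimates, and that no call of $\mathtt{Pivot}$ takes more than $\lceil2\Lambda\rceil$ stages. There are polynomially many estimates and calls. By a union bound and Step 1 of B.2, the clean event has probability at least $1-1/T$ when $C_0$ is large.

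**Lemma B.1.** *Suppose that, on the clean event, the run has share at most $1-\zeta$ and its conditional mean rewards sum to at least $\mathrm{OPT}-R$. Then $\mathrm{REG}\le R+O(1)$.*

*Proof.* A round's consumption $Y\in[0,2]$ of one resource, with conditional mean $\mu$, satisfies $\mathbb Ee^{\lambda Y}\le e^{(\lambda+2\lambda^2)\mu}$ for $0\le\lambda\le1/2$. Take $\lambda=\zeta/4$ and apply Markov's inequality to the resulting supermartingale. The probability that $\sum\mu_t\le(1-\zeta)B$ and $\sum Y_t>B$ is at most $e^{-\zeta^2B/8}=e^{-\Lambda}$. So the run is clean and within budget except with probability $O(1/T)$. That exceptional event costs $O(1)$ in expectation. ∎

Consequently, committing to $\pi\in\Pi$ after exploration of share at most $f$ loses at most
$$T(V-\langle\pi,c\rangle)+(f+\zeta)\mathrm{OPT}+O(1). \tag{5}$$

**Proof of Lemma 5.1.** Call $\alpha\in\{1,2\}\times[K]$ a *slot-arm*. Let $g(\alpha)$ be its mean consumption, and put $s(\alpha)=\max\{\rho,\|g(\alpha)\|_\infty\}$. Set $\eta=\varepsilon/(160d)$.

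Start with all slot-arms active, and proceed through levels $\theta=1,1/2,\dots$. At level $\theta$, play each active $\alpha$ a total of $\lceil9\Lambda/(\eta^2\theta)\rceil$ times against an active slot-arm of the other slot. Let $\hat g(\alpha)$ be its average consumption in these rounds. After the level, deactivate every $\alpha$ with $\max\{\rho,\|\hat g(\alpha)\|_\infty\}\ge\theta/4$. Stop when one slot has no active member.

*Share.* Inductively, a slot-arm active at level $\theta$ has $\|g\|_\infty\le\theta$. Indeed, (3) then bounds its error by $\eta\theta\le\theta/8$, so a survivor has $\|g\|_\infty\le\theta/2$. Each level thus consumes $O(K\Lambda/\varepsilon^2)$ in mean. Only levels $\theta\ge\rho$ are reached, so there are $O(\Lambda)$ levels and $O(K\Lambda/(\rho\varepsilon^2))$ rounds. This gives the stated share.

*Accuracy.* Let $\theta_\alpha$ be the last level at which $\alpha$ was active, and let $\theta_f$ be the final level. A deactivated $\alpha$ has $\theta_f\le\theta_\alpha\le8s(\alpha)$. All other slot-arms have $\theta_\alpha=\theta_f$ and lie in one slot, while the opposite slot is wholly deactivated. The two slots of a plan have equal mass, so
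$$\sum_\alpha\pi_\alpha\theta_\alpha\le16\sum_\alpha\pi_\alpha s(\alpha)\le16\big(2\rho+dG(\pi)\big).$$
Hence the plug-in estimate satisfies $|\hat G(\pi)-G(\pi)|\le(\varepsilon/10)(2\rho+G(\pi))$ for every plan. The set $\hat\Pi=\{\pi:\hat G(\pi)\le(1-\varepsilon/2)\rho\}$ has both required inclusions. ∎

Suppose now that $n$ duels yield $\hat c$ with $\|\hat c-c\|_\infty=O(\varepsilon)$. Run $\mathtt{Survey}(\varepsilon)$ and commit to a maximizer of $\langle\pi,\hat c\rangle$ over $\hat\Pi$. By (5) and $\zeta\lesssim\varepsilon+\Lambda/(B\varepsilon)$,
$$\mathrm{REG}\lesssim T\Big(\varepsilon+\frac nB+\frac{K\Lambda^2}{B\varepsilon^2}\Big). \tag{6}$$

### B.2 Proof of Theorem 5.2

Under SST, $j\succ y$ implies $P(x,j)\le P(x,y)$ for every $x$. If $x$ is above both or below both, this is the SST inequality. Otherwise $P(x,j)\le1/2\le P(x,y)$. Therefore
$$j\succ y\ \Longrightarrow\ \Phi(\pi,j)\le\Phi(\pi,y)\quad\text{for every plan }\pi. \tag{7}$$

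**Step 1: $\mathtt{Pivot}$ keeps $x^*$ and stops quickly.** Assume (3) for the estimates of a stage. By (4), $|\phi_j-\Phi(\pi,j)|\le\varepsilon$. If the stage does not return, some $j$ has $\phi_j<\phi_y-4\varepsilon$. By (7), $\phi_{x^*}\le\phi_j+2\varepsilon<\phi_y-2\varepsilon$, so $x^*$ stays in $S$.

Every survivor $j$ has $\Phi(\pi,j)<\Phi(\pi,y)$, so $j\succ y$ by (7). Let $N_k=|S|$ if stage $k$ is reached with (3) holding so far, and let $N_k=0$ otherwise. Since $y$ is uniform on $S$, $\mathbb EN_{k+1}\le\mathbb EN_k/2$. So (3) holds and the call exceeds $k$ stages with probability at most $K2^{-k}$.

On the clean event, a call therefore has share $O(K\Lambda^2/(B\varepsilon^2))$.

**Step 2: The returned plan is good.** Let $\Phi^*=\max_{\hat\Pi}\Phi(\cdot,x^*)$. By (4) and Minkowski's inequality, the plug-in estimate of $\Phi(\cdot,y)$ is uniformly within $\varepsilon$ of the truth. With (7), this gives
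$$\phi_y\ge\Phi(\pi,y)-\varepsilon\ge\max_{\hat\Pi}\Phi(\cdot,y)-3\varepsilon\ge\Phi^*-3\varepsilon.$$
At return $x^*\in S$, so $\Phi^*\ge\Phi(\pi,x^*)\ge\phi_y-5\varepsilon$.

Put $\nu=\sqrt{V/2}$. Lemma 5.1 gives $\nu-\varepsilon\le\Phi^*\le\nu$. Hence the output $(\pi,\phi)$ satisfies $\Phi(\pi,x^*)\ge\nu-9\varepsilon$, and
$$|\phi-\nu|\le5\varepsilon,\qquad V-\langle\pi,c\rangle\le36\nu\varepsilon. \tag{8}$$

**Step 3: The stopping rule finds the right scale.** Choose $C$ so that $A\ge\zeta^2$ and all iterations through $\varepsilon$ have total share at most $A/\varepsilon^2$. Put $\varepsilon_0=(A\nu)^{1/3}$. If $\varepsilon_0\ge\nu/100$, then $\mathrm{REG}\le2T\nu^2\le200T\nu\varepsilon_0$.

Otherwise $A\le\varepsilon_0^2/100$. If $\varepsilon\le\varepsilon_0/2$, then (8) gives $\phi\ge\nu/2$, and the algorithm stops. So the final $\varepsilon$ exceeds $\varepsilon_0/4$. It also satisfies
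$$\varepsilon^3\le A(\nu+5\varepsilon)\le\varepsilon_0^3+\varepsilon_0^2\varepsilon/20,$$
which forces $\varepsilon\le2\varepsilon_0$. Thus $f+\zeta\le17\varepsilon_0/\nu<1$, and (5) and (8) give $\mathrm{REG}\lesssim T\nu\varepsilon_0+1$.

Finally, $T\nu\varepsilon_0=(AT\,\mathrm{OPT}^2/4)^{1/3}$. This is at least a constant because $\mathrm{OPT}\ge B/2$. ∎

### B.3 Proof of Theorem 5.3

Assume $\varepsilon\le1/2$, since otherwise the bound is trivial. By continuity, $\varepsilon_LL(0,\varepsilon_L)^2=K/B$. So $0<\eta\le\varepsilon$ and $\varepsilon\eta^2\ge K/B$.

**Step 1: The winner is never deleted.** Initially $x^*\in S$. Consider one iteration. If the estimate of $m_{ij}$ exceeds $\eta/3$ in absolute value, the deleted arm truly loses, so it is not $x^*$.

Otherwise $|m_{ij}|\le2\eta/3$. The loop condition and $\hat m_{ix}\ge-\varepsilon$ give
$$0<s<1,\qquad m_{ix}<s,\qquad m_{jx}>s+\ell\varepsilon>\varepsilon.$$
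In particular, $x\notin\{i,j\}$ and $j\succ x$.

Suppose $L(0,s)=s$ and $i=x^*$. Then $i\succ j\succ x$, so $m_{ix}\ge L(m_{ij},m_{jx})\ge L(0,s)=s$, a contradiction.

Suppose $L(0,s)<s$ and $j=x^*$. Since the condition is not two-sided, $U(0,s)=s$. There are two possible orders, and each gives a contradiction:

- If $j\succ i\succ x$, then $m_{jx}\le U(m_{ji},m_{ix})\le U(\varepsilon,s)\le s+\ell\varepsilon$.
- If $j\succ x\succ i$, then $m_{ji}\ge L(m_{jx},m_{xi})\ge L(\varepsilon,0)=\eta$.

**Step 2: Accuracy and cost.** When the loop ends, the estimated row of each $j\in S$ is within $2(\ell+1)\varepsilon$ of that of $x^*$. So $\|\hat c-c\|_\infty=O(\varepsilon)$. Each iteration deletes an arm, so the number of duels is
$$O(K^2\Lambda/\varepsilon^2+K\Lambda/\eta^2)=O(\Lambda B\varepsilon).$$
Now (6) gives $\mathrm{REG}\lesssim\Lambda^2T\varepsilon$. ∎

### B.4 Proof of Theorem 5.4

For $\eta=1/2,1/4,\dots$, run $\mathtt{Scan}(\eta)$ and estimate the output's margins over all other arms to within $\eta$. Accept the output if all these estimates exceed $\eta$.

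Only $x^*$ can be accepted. Once $2\eta<\Delta$, the arm $x^*$ becomes the incumbent, remains so, and is accepted. This takes $O(K\Lambda/\Delta^2)$ duels in total.

Then estimate each $P(x,x^*)$ to within $\varepsilon=\min\{1/2,(K/B)^{1/3}\}$, using $O(K\Lambda/\varepsilon^2)$ duels, and apply (6). ∎

### B.5 Proof of Theorem 5.5

We may assume $C_3\varepsilon_*\le1/2$ and $V\ge2D\varepsilon_*$. Otherwise $\mathrm{REG}\le TV\lesssim\varepsilon_*T$.

Since $u=v$, every plan $\pi$ has the same value and consumption as $z_\pi$. The linear program in $z$ has $D$ constraints besides nonnegativity. So it has an optimal solution $z^*$ with at most $D$ nonzero entries.

**Step 1: Rough scores.** In $\mathtt{Scan}(1/4)$, incumbents only move up the order. If $x^*$ fails to displace an incumbent, its margin over that incumbent is at most $1/2$. Hence $w_{y_0}\ge1/2$.

Since $\psi$ is increasing and $\psi(r)\le r/2$, equation (2) gives $w_x/2\le P(x,y_0)\le w_x$. By (4), the square root of $\hat P(x,y_0)$ has error at most $\sqrt{\varepsilon_*}/4$. Therefore
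$$w_x\le\bar w_x\le4w_x+\varepsilon_*. \tag{9}$$

We prove by induction that, at the start of phase $\varepsilon$,
$$z^*\in\mathcal Z,\quad\text{and every }z\in\mathcal Z\text{ has }G(z)\le(1+\varepsilon)\rho\text{ and }w\cdot z\ge V-\varepsilon. \tag{10}$$
For $\varepsilon=1$ this follows from Lemma 5.1.

**Step 2: One anchor is accurate enough for every plan.** Let $M=\bar z_y\bar w_y$. Because $z^*\in\mathcal Z$,
$$M\ge V/D\ge\max\{2\varepsilon_*,\rho/(2D)\}.$$
Both $\bar z_y$ and $\bar w_y$ are at least $M$. By (9), $\sigma=\bar w_y/w_y$ lies in $[1,8]$.

Thus $w_x/w_y\in[0,R_x]$, where $R_x=8\bar w_x/\bar w_y$. On this interval, $\psi'\ge1/(2\max\{1,R_x\}^2)$. Also $\psi(\hat r_x)$ is the projection of $\hat P(x,y)$ onto an interval containing $P(x,y)$. So for $\bar z_x>0$, (4) gives
$$\bar z_x|\hat w_x-\sigma w_x|\le384\,\Gamma_x\sqrt{\Lambda/n},\qquad\Gamma_x=\frac{\bar z_x\max\{\bar w_x,\bar w_y\}^2}{\bar w_y\sqrt{\bar z_x\wedge\bar z_y}}.$$
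We claim that $\Gamma_x\le M^{-1/2}$.

- If $\bar w_x\le\bar w_y$, then $\Gamma_x\le\bar z_x/\sqrt{\bar z_x\wedge\bar z_y}\le\bar z_y^{-1/2}\le M^{-1/2}$.
- If $\bar w_x>\bar w_y$, the choice of anchor gives $\bar z_x\le\bar z_y$. Then $\Gamma_x=\sqrt{\bar z_x}\,\bar w_x^2/\bar w_y\le\sqrt M/\bar w_y\le M^{-1/2}$.

Consequently $\bar z_x|\hat w_x-\sigma w_x|\le384\,\varepsilon\sqrt{2D/C_1}$.

For consumption, (10) gives $\bar z_x\|u(x)\|_\infty\le\rho$. By (3),
$$\bar z_x\|\hat u(x)-u(x)\|_\infty\le\sqrt{2\rho\Lambda/n}+\Lambda/n\le3\rho\varepsilon/\sqrt{C_1}.$$
Each $z\in\mathcal Z$ satisfies $z\le\bar z$ and has at most $D$ nonzero entries. So for large $C_1$,
$$|\hat w\cdot z-\sigma w\cdot z|\le\tau,\qquad|\hat G(z)-G(z)|\le\tau\rho\qquad\text{for all }z\in\mathcal Z. \tag{11}$$

**Step 3: Elimination.** By (11), $z^*$ passes the consumption test. Any $z$ that passes it has $G(z)\le(1+2\tau)\rho$. Then $z/(1+2\tau)$ is feasible, so $w\cdot z\le V+2\tau$ and
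$$\hat w\cdot z\le\sigma V+17\tau\le\hat w\cdot z^*+18\tau.$$
Hence $z^*$ also passes the second test. Every final survivor satisfies
$$\sigma w\cdot z\ge\hat w\cdot z^*-19\tau\ge\sigma V-20\tau.$$
Since $\sigma\ge1$ and $20\tau=\varepsilon/2$, this proves (10) for $\varepsilon/2$. After the last phase, (10) holds for $\varepsilon_*$.

**Step 4: Accounting.** Call $2Kn_\varepsilon$ the nominal length of phase $\varepsilon$. For $C_2^2\ge4C_1$, it is at most $T(\varepsilon_*/\varepsilon)^2$. Hence
$$\sum_\varepsilon2Kn_\varepsilon\le T/3,\qquad\sum_\varepsilon2Kn_\varepsilon\,\varepsilon\le\varepsilon_*T.$$
By (10), a block has at most $n+D$ rounds, mean consumption at most $n(1+\varepsilon)\rho+2D$, and reward at least $n(V-\varepsilon)$. Exchanges preserve all these totals. Over all phases, the rounding terms add share $O(K\Lambda/B)$.

The first two steps of Algorithm 3 have share $O(K\Lambda^2/B+K\Lambda/(B\varepsilon_*))=O(\varepsilon_*)$. The nominal lengths and the final step add up to $\lfloor(1-C_3\varepsilon_*)T\rfloor$ rounds. So the whole run has share at most $1-C_3\varepsilon_*+O(\varepsilon_*)$, where the hidden constant does not depend on $C_3$. Since $\zeta=O(\varepsilon_*)$, this is at most $1-\zeta$ for large $C_3$.

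The mean rewards sum to at least $\lfloor(1-C_3\varepsilon_*)T\rfloor V-2\varepsilon_*T$. Lemma B.1 gives $\mathrm{REG}\lesssim\varepsilon_*T\lesssim\Lambda T\sqrt{K/B}$. ∎
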